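\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{What Greed Is Worth: A Sharp Comparison of Sampling Kaczmarz-Motzkin with Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Sampling Kaczmarz-Motzkin (SKM) method solves a consistent system $A\ve{x}=\ve{b}$ by inspecting $\beta$ random equations and projecting onto the most violated one. Existing analyses give guarantees for a greedy step, but do not limit what greed can gain over a whole run. We give such a limit for every matrix, assuming that the initial error is centered Gaussian. Let $M_\beta\le 2\log\beta+2$ be the expected maximum of $\beta$ squared independent standard Gaussians. For each $k$ there are fixed row probabilities with which $K$ steps of Randomized Kaczmarz (RK) come within an additive $\sqrt{M_\beta k/K}$ of the relative root mean square error that any selection rule attains in $k$ steps. No condition number enters. Ordinary RK suffices when the initial error is isotropic; otherwise RK is anchored to its starting point. As a bound in terms of $\beta$ and $K/k$, this is sharp up to an absolute constant. In the same setting, greed cannot improve the exponent of a power law $k^{-a}$ with $a<1/2$, although it can when $a>1/2$. We also show that SKM with a suitable fixed sample size halves the error from the worst starting point at a cost within a constant factor of every adaptive choice of sample sizes. Finally, for Gaussian matrices with $m/n\to\infty$ and $\log m=o(n)$, the dynamic range bound conjectured by Haddock and Ma holds along the iterates exactly when $\log\beta=\mathcal{O}(\log(m/n))$.
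\end{abstract}

\section{Introduction}

Row-action methods solve a large system $A\ve{x}=\ve{b}$, with $A\in\mathbb{R}^{m\times n}$, by working with one equation at a time. The basic example is the Kaczmarz method \cite{Kac}, which selects an index $t_j$ and projects onto the corresponding hyperplane:
\begin{equation}
\ve{x}_j=P_{t_j}(\ve{x}_{j-1}),\qquad P_i(\ve{x})=\ve{x}-(\ve{a}_i^\top\ve{x}-b_i)\,\ve{a}_i. \label{eq:kacz}
\end{equation}
Throughout, the system is consistent and the rows $\ve{a}_i$ have unit norm. Normalizing does not change the projections. We write $\ve{x}^*$ for the solution nearest to $\ve{x}_0$ and $\ve{e}_j=\ve{x}_j-\ve{x}^*$ for the error, which lies in the row space $\mathcal{R}$ of $A$. The root mean square error is $\err_j=(\E\|\ve{e}_j\|^2)^{1/2}$. Logarithms are natural unless a base is shown.

The Randomized Kaczmarz (RK) method draws each $t_j$ independently from a fixed distribution $p$. With $\Sigma_p=\sum_ip_i\ve{a}_i\ve{a}_i^\top$ and $\lambda_{\min}$ the least eigenvalue on $\mathcal{R}$, the argument of Strohmer and Vershynin \cite{SV} gives
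\[
\err_k^2\le\bigl(1-\lambda_{\min}(\Sigma_p)\bigr)^k\,\err_0^2 .
\]
The distribution that optimizes this bound solves a semidefinite program \cite{DSP}. Motzkin's Method (MM) \cite{Agmon,MS} instead selects the largest residual. The Sampling Kaczmarz-Motzkin (SKM) method of De Loera, Haddock and Needell \cite{DHN} selects the largest residual in a random sample of $\beta$ rows. Many other rules that consult the residual have been proposed; see \cite{BW,GMMN,Nutini}. On graphs, the same idea gives greedy gossip with eavesdropping \cite{GGE}.

Haddock and Ma \cite{HM} showed that the gain of one SKM step is governed by the \emph{dynamic range} of the current residual. They conjectured that this gain is of order $\log\beta$ on Gaussian matrices, and asked for optimal and adaptive sample sizes. Behind these questions lies a more basic one: how much can greed gain over a whole run?

A greedy rule has two possible advantages. It may visit informative rows more often, which could equally be arranged in advance by choosing $p$. It may also react to the particular right-hand side, which no fixed $p$ can do. This paper measures the second advantage. For a Gaussian initial error it is governed, on every matrix, by
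\[
M_\beta=\E\max_{1\le i\le\beta}g_i^2,\qquad g_1,\dots,g_\beta\ \text{i.i.d.}\ \mathcal{N}(0,1).
\]
We have $M_1=1$, $M_2=1+2/\pi$ and $M_\beta\sim2\log\beta$. The tail bound $\mathbb{P}(g_1^2>s)\le e^{-s/2}$ gives $M_\beta\le2\log\beta+2$. Thus the logarithm that Haddock and Ma observed on Gaussian matrices turns out to be a general ceiling, in the sense of Corollary~\ref{cor:iso} below.

\section{Previous Results}

Let $\tau$ be a uniformly random subset of $[m]$ of size $\beta$, and define
\[
F_\beta(\ve{v})=\E_\tau\max_{i\in\tau}\ip{\ve{a}_i}{\ve{v}}^2,\qquad
\gamma(\ve{v})=\frac{\beta F_1(\ve{v})}{F_\beta(\ve{v})},\qquad
\mu_\beta=\min_{\ve{v}\in\mathcal{R},\ \|\ve{v}\|=1}F_\beta(\ve{v}).
\]
The dynamic range of \cite{HM} in iteration $j$ is $\gamma_j=\gamma(\ve{e}_{j-1})\in[1,\beta]$. By the Pythagorean theorem, an SKM step satisfies
\begin{equation}
\E\bigl[\|\ve{e}_j\|^2\mid\ve{e}_{j-1}\bigr]=\|\ve{e}_{j-1}\|^2-F_\beta(\ve{e}_{j-1})
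\le\Bigl(1-\frac{\beta\,\sigma_{\min}^2(A)}{\gamma_jm}\Bigr)\|\ve{e}_{j-1}\|^2, \label{eq:onestep}
\end{equation}
where $\sigma_{\min}(A)$ is the least nonzero singular value. The inequality is the main result of \cite{HM} for normalized rows, and extends the work of Haddock and Needell on MM \cite{HN}.

For MM, Nutini et al.\ \cite{Nutini} obtained the contraction factor $1-\mu_m$. Gower, Molitor, Moorman and Needell \cite{GMMN} proved that $\mu_m\ge\lambda_{\min}(\Sigma_p)$ for every $p$, so the guarantee for MM is at least as good as that for any RK. In the other direction, \"Ustebay et al.\ \cite{GGE} showed that the upper bounds for greedy and randomized gossip differ by at most the maximum degree. They point out that this does not compare the actual performance of the methods. Logarithmic gains are known for Gaussian sketches \cite{RN}.

One-step estimates cannot decide what happens over many steps. Even if $\ve{e}_0$ is Gaussian, greedy selection destroys this property at once, and any later step may meet a sparse residual and gain a factor $\beta$. We know of no earlier multi-step bound, valid for all matrices, on the advantage of greedy over fixed selection.

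The following is a special case of Theorem~\ref{thm:main}. It concerns the Gaussian solution vectors used in the simulations of \cite{HM}.

\begin{corollary}\label{cor:iso}
Let $\ve{x}_0=\ve{0}$ and $\ve{b}=A\ve{g}$, with $\ve{g}$ a standard Gaussian vector. For every $A$, $\beta$ and $k$ there is a distribution $p$ on the rows, with $p_i\le\beta/m$, such that the following holds. Let $\err_k$ be the error after $k$ projections under any rule that selects each row from an independent uniform sample of size $\beta$. Then RK with distribution $p$ satisfies
\[
\err^{\mathrm{RK}}_K\le\err_k+\sqrt{\frac{M_\beta\,k}{K}}\;\err_0\qquad\text{for all }K\ge1 .
\]
\end{corollary}

The competing rule may be SKM, or it may know $\ve{x}^*$ and all future samples. Taking $\beta=m$ covers every way of selecting rows. RK evaluates one residual per step, so for any fixed additive tolerance it replaces the $\beta k$ residual evaluations of SKM by $\mathcal{O}(k\log(2\beta))$. The distribution $p$ solves a convex program that does not involve $\ve{b}$. We do not claim that it is cheap to compute. Table~\ref{tab:summary} places our results beside the earlier ones.

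\begin{table}[h]
\centering\small
\begin{tabular}{|p{3.5cm}|p{3.5cm}|p{4.3cm}|}
\hline
Setting & Previous & This paper\\
\hline
Any matrix, Gaussian $\ve{e}_0$ & one-step bounds \cite{HM,GMMN} & fixed $p$ matches any rule up to $\sqrt{M_\beta k/K}$ (Theorem~\ref{thm:main})\\
\hline
Any matrix, worst $\ve{e}_0$ & upper bounds \cite{HM,GMMN,Nutini} & halving the error takes $\Theta(1/\mu_\beta)$ steps (Theorem~\ref{thm:worst})\\
\hline
Choice of sample size & asked in \cite{HM} & a fixed size is near-optimal (Theorem~\ref{thm:size})\\
\hline
Tall Gaussian matrix & $\gamma=\mathcal{O}(\beta/\log\beta)$ conjectured \cite{HM} & $\beta/\gamma$ averages $M_{\min(\beta,\lfloor m/n\rfloor)}$ (Theorem~\ref{thm:gauss})\\
\hline
\end{tabular}
\caption{Earlier and new results. The theorems give the precise assumptions.}\label{tab:summary}
\end{table}

Several ingredients come from elsewhere. Bounding a maximum of quadratic forms at a Gaussian vector, at a logarithmic loss, is the rounding argument of Nemirovski, Roos and Terlaky \cite{NRT}; for graphs see \cite{LRV}. Anchoring is the device behind the relaxed greedy algorithm \cite{BCDD}, and Griebel and Oswald \cite{GO} analyzed it with randomly selected subspaces. Lemma~\ref{lem:anchor} is a dual form of their estimates. Our main step is to test an entire adaptive run against linear images of the \emph{initial} error, which are Gaussian whatever the rule does.

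\section{Main Results}

We work with a general sampling scheme. Let $\tau$ be a random nonempty subset of $[m]$ with $|\tau|\le\beta$ that contains each index with positive probability. Let $\tau_1,\tau_2,\dots$ be independent copies of $\tau$, independent of $\ve{e}_0$. Put $F(\ve{v})=\E_\tau\max_{i\in\tau}\ip{\ve{a}_i}{\ve{v}}^2$.

Let $\mathcal{P}$ be the set of laws of an index $t\in\tau$ that is chosen, possibly at random, on the basis of $\tau$ alone. This set is convex and compact, and each $p\in\mathcal{P}$ satisfies $p_i\le\mathbb{P}(i\in\tau)$.

A \emph{row-action method} produces
\[
\ve{x}_k=\ve{x}_0-\sum_{j=1}^k\theta_j\ve{a}_{t_j},\qquad t_j\in\tau_j,
\]
where the indices and coefficients may depend on anything. Its \emph{length} is $\sum_j(\E\theta_j^2)^{1/2}$. A \emph{Kaczmarz method} is a row-action method of the form \eqref{eq:kacz}. For such a method
\begin{equation}
\E\theta_j^2=\err_{j-1}^2-\err_j^2,\qquad\text{so its length is at most }\sqrt{k}\,\err_0. \label{eq:length}
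\end{equation}
The \emph{anchored} form of RK or SKM moves toward the starting point before it selects a row and projects:
\[
\ve{y}_j=\Bigl(1-\frac1j\Bigr)\ve{x}_{j-1}+\frac1j\,\ve{x}_0,\qquad\ve{x}_j=P_{t_j}(\ve{y}_j).
\]
We call $\ve{e}_0$ \emph{isotropic} if its covariance is a multiple of the identity on $\mathcal{R}$.

\begin{theorem}\label{thm:main}
Let $\ve{e}_0$ be a centered Gaussian vector in $\mathcal{R}$ with arbitrary covariance, and let $\Lambda>0$. There is $p\in\mathcal{P}$, depending only on $A$, $\beta$, $\Lambda$ and the laws of $\tau$ and $\ve{e}_0$, with the following property. If a row-action method of length at most $\Lambda$ has final error $\err_k$, then anchored RK with distribution $p$ satisfies
\begin{equation}
\err_K^{\mathrm{RK}}\le\err_k+\Lambda\sqrt{\frac{M_\beta}{K}}\qquad\text{for all }K\ge1. \label{eq:main}
\end{equation}
If $\ve{e}_0$ is isotropic, then \eqref{eq:main} also holds for ordinary RK with distribution $p$.
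\end{theorem}

Corollary~\ref{cor:iso} follows by taking $\Lambda=\sqrt{k}\,\err_0$. For a random vector $\ve{v}$, write $\rms(\ve{v})=(\E\|\ve{v}\|^2)^{1/2}$ and $\rms_p(\ve{v})=(\E\,\ve{v}^\top\Sigma_p\ve{v})^{1/2}$. The proof uses two lemmas.

\begin{lemma}\label{lem:gauss}
If $\ve{v}$ is a centered Gaussian vector, then $\E F(\ve{v})\le M_\beta\max_{p\in\mathcal{P}}\rms_p(\ve{v})^2$.
\end{lemma}

\begin{proof}
Let $s_i=\E\ip{\ve{a}_i}{\ve{v}}^2$. \v{S}id\'ak's inequality \cite{Sidak} states that centered jointly Gaussian variables satisfy $\mathbb{P}(\max_i|X_i|\le x)\ge\prod_i\mathbb{P}(|X_i|\le x)$. Integrating the tails gives, for each fixed $\tau$,
\[
\E\max_{i\in\tau}\ip{\ve{a}_i}{\ve{v}}^2\le M_\beta\max_{i\in\tau}s_i .
\]
Let $p\in\mathcal{P}$ be the law of an index that maximizes $s_i$ over $\tau$. Then $\E_\tau\max_{i\in\tau}s_i=\sum_ip_is_i=\rms_p(\ve{v})^2$.
\end{proof}

\begin{lemma}\label{lem:anchor}
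For an anchored method, let $\ve{w}_j=\ve{y}_j-\ve{x}^*$ and $D_j^2=\E\ip{\ve{a}_{t_j}}{\ve{w}_j}^2$. Suppose that $\zeta,B\ge0$ satisfy
\[
\E\ip{\ve{e}_0}{\ve{w}_j}\le\zeta\rms(\ve{w}_j)+\sqrt{B}\,D_j\qquad\text{for all }j .
\]
Then its error after $K$ steps is at most $\zeta+\sqrt{B/K}$.
\end{lemma}

\begin{proof}
Let $s_j=\rms(\ve{e}_j)$, $W=\rms(\ve{w}_j)$ and $q=((j-1)s_{j-1}+\zeta)/j$. We have $\ve{w}_j=(1-1/j)\ve{e}_{j-1}+\ve{e}_0/j$. Taking the inner product with $\ve{w}_j$ and using the hypothesis gives $W^2\le qW+\sqrt{B}D_j/j$. Hence
\[
s_j^2=W^2-D_j^2\le(2qW-W^2)+\Bigl(\frac{2\sqrt{B}D_j}{j}-D_j^2\Bigr)\le q^2+\frac{B}{j^2}.
\]
We claim that $js_j\le j\zeta+\sqrt{jB}$, which is trivial for $j=0$. If the claim holds for $j-1$, then
\[
j^2s_j^2\le\bigl(j\zeta+\sqrt{(j-1)B}\bigr)^2+B\le\bigl(j\zeta+\sqrt{jB}\bigr)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
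Let $B=M_\beta\Lambda^2$, and let $\mathcal{L}$ be the convex set of $n\times n$ matrices $L$ with $\rms(L\ve{e}_0)\le1$. Define
\[
\Phi(p,L)=\E\ip{\ve{e}_0}{L\ve{e}_0}-\sqrt{B}\,\rms_p(L\ve{e}_0),\qquad
\zeta=\min_{p\in\mathcal{P}}\ \sup_{L\in\mathcal{L}}\Phi(p,L).
\]
The supremum is lower semicontinuous in $p$, so the minimum is attained, and we take $p$ to be a minimizer. The choice $L=0$ shows that $\zeta\ge0$. By homogeneity,
\begin{equation}
\E\ip{\ve{e}_0}{L\ve{e}_0}\le\zeta\rms(L\ve{e}_0)+\sqrt{B}\,\rms_p(L\ve{e}_0)\qquad\text{for every matrix }L. \label{eq:cert}
\end{equation}

\emph{Step 1: every method of length at most $\Lambda$ has $\err_k\ge\zeta$.}
Fix $L\in\mathcal{L}$ and let $\ve{v}=L\ve{e}_0$. Each $\tau_j$ is independent of $\ve{v}$ and contains $t_j$, so $\E\ip{\ve{a}_{t_j}}{\ve{v}}^2\le\E F(\ve{v})$, however $t_j$ is chosen. Since $\ve{e}_0=\ve{e}_k+\sum_j\theta_j\ve{a}_{t_j}$, the Cauchy-Schwarz inequality and Lemma~\ref{lem:gauss} give
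\[
\E\ip{\ve{e}_0}{\ve{v}}\le\err_k+\Lambda\,(\E F(\ve{v}))^{1/2}\le\err_k+\sqrt{B}\max_{p'\in\mathcal{P}}\rms_{p'}(\ve{v}).
\]
That is, $\min_{p'}\Phi(p',L)\le\err_k$ for every $L\in\mathcal{L}$.

The function $\Phi$ is continuous. It is concave in $L$, being a linear function minus a seminorm. It is convex in $p'$, because $\rms_{p'}(\ve{v})$ is the square root of a nonnegative linear function of $p'$. As $\mathcal{P}$ is compact and convex, Sion's minimax theorem \cite{Sion} yields $\zeta=\sup_L\min_{p'}\Phi(p',L)\le\err_k$.

\emph{Step 2: anchored RK.}
Here $\ve{w}_j=L_j\ve{e}_0$, where the matrix $L_j$ depends only on $t_1,\dots,t_{j-1}$ and so is independent of $\ve{e}_0$. Apply \eqref{eq:cert} conditionally on $L_j$ and average, using the concavity of the square root. This gives
\[
\E\ip{\ve{e}_0}{\ve{w}_j}\le\zeta\rms(\ve{w}_j)+\sqrt{B}\,\rms_p(\ve{w}_j).
\]
The index $t_j$ has law $p$ and is independent of $\ve{w}_j$, so $\rms_p(\ve{w}_j)=D_j$. Lemma~\ref{lem:anchor} and Step 1 prove \eqref{eq:main}.

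\emph{Step 3: ordinary RK.}
Work in $\mathcal{R}$, and rescale so that $\ve{e}_0$ has covariance $I$. Let $C_j=\E\,\ve{e}_j\ve{e}_j^\top$ and $s_j^2=\tr C_j$. The error $\ve{e}_j$ is the image of $\ve{e}_0$ under an independent contraction, so $0\preceq C_j\preceq I$. Also $s_j^2-s_{j+1}^2=\tr(\Sigma_pC_j)$. Applying \eqref{eq:cert} with $L=C_j^{1/2}$ gives
\[
s_j^2\le\tr C_j^{1/2}\le\zeta s_j+\sqrt{B\,(s_j^2-s_{j+1}^2)} .
\]
Put $d_j=s_j-\zeta$. We may assume $d_K>0$, and then $d_j>0$ for all $j\le K$ by monotonicity. For $j<K$ the last display gives
\[
2s_j(d_j-d_{j+1})\ge s_j^2-s_{j+1}^2\ge s_j^2d_j^2/B .
\]
Since $s_j\ge d_j$, we obtain $0<d_{j+1}\le d_j(1-d_j^2/(2B))$. Therefore $d_{j+1}^{-2}\ge d_j^{-2}+1/B$, and summing yields $d_K\le\sqrt{B/K}$.
\end{proof}

When the error decays like a small power of $k$, as is common for ill-posed problems, the comparison becomes multiplicative.

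\begin{corollary}\label{cor:power}
Let $\ve{e}_0$ be centered Gaussian and $0<a<1/2$. Suppose that a Kaczmarz method satisfies $\err_j\le R\,(j+1)^{-a}$ for $0\le j\le k$. Then for some $p\in\mathcal{P}$, anchored RK satisfies
\[
\err_K^{\mathrm{RK}}\le\Bigl(1+\frac1{1-2^{a-1/2}}\Bigr)R\,k^{-a}\qquad\text{for all }K\ge M_\beta k .
\]
If $\ve{e}_0$ is isotropic, so does ordinary RK.
\end{corollary}

\begin{proof}
By \eqref{eq:length} and Cauchy-Schwarz, the steps with $2^l\le j<2^{l+1}$ contribute at most $2^{l/2}\err_{2^l-1}\le R\,2^{l(1/2-a)}$ to the length. Summing over $2^l\le k$ bounds the length by $Rk^{1/2-a}/(1-2^{a-1/2})$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Uniform probabilities]\label{rem:sym}
Suppose that a finite group of orthogonal maps permutes the rows transitively, up to sign, and preserves the laws of $\tau$ and $\ve{e}_0$. The function $p\mapsto\sup_L\Phi(p,L)$ is convex and invariant. Averaging over the group shows that the uniform distribution is a minimizer, so Theorem~\ref{thm:main} holds for uniform RK.
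\end{remark}

\begin{remark}[Connection to block methods]
Haddock and Ma compare an SKM step with a block projection onto all $\beta$ sampled equations. The anchored RK iterate lies in $\ve{x}_0+\operatorname{span}(\ve{a}_{t_1},\dots,\ve{a}_{t_K})$. Hence one block projection of $\ve{x}_0$ onto these $K$ equations also satisfies \eqref{eq:main}. For a fixed additive tolerance, it uses $\mathcal{O}(\log(2\beta))$ equations per SKM step.
\end{remark}

\begin{remark}[Other initial errors]
Gaussianity is used only in Lemma~\ref{lem:gauss}, but some assumption is needed. Let $A=I$ and let $\ve{e}_0$ be a uniformly random signed coordinate vector. Then MM terminates in one step, while any $K$ rows chosen in advance leave $\err_K^2\ge1-K/m$.
\end{remark}

We next show that these bounds are sharp. Call a method \emph{blind} if
\[
\ve{x}_j=P_{t_j}\bigl((1-\alpha_j)\ve{x}_{j-1}+\alpha_j\ve{x}_0\bigr),
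\]
where the sequence of indices $t_j$ and weights $\alpha_j\in[0,1]$ is independent of $\ve{e}_0$. This class contains cyclic Kaczmarz, RK and anchored RK.

\begin{proposition}\label{prop:sharp}
There are systems with $m=\beta$ and centered Gaussian $\ve{e}_0$ as follows.
\begin{enumerate}
\item[(i)] For every $\beta\ge2$ and $K\ge\log_2\beta$, there is a system on which every blind method has
\[
\err_K^{\mathrm{blind}}\ge\err_1^{\mathrm{MM}}+\tfrac1{500}\sqrt{M_\beta/K}\,\err_0 .
\]
\item[(ii)] For all large $k$, with $\beta=2k$ and $K=\lfloor k^2/144\rfloor$, there are a system with isotropic $\ve{e}_0$ and a Kaczmarz method such that every blind method has
\[
\err_K^{\mathrm{blind}}\ge\err_k+\tfrac1{50}\sqrt{k/K}\,\err_0 .
\]
\item[(iii)] For $a>1/2$ and all large $k$, there is a system with $\beta\le k^a$ and $\err_0\le\sqrt2$ on which $\err_j^{\mathrm{MM}}\le k^{-a}$ for all $j\ge1$, while every blind method has
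\[
\err_K^{\mathrm{blind}}\ge\tfrac14\,k^{-a+(2a-1)/12}\qquad\text{for all }K\le k^{a+1/2}.
\]
\end{enumerate}
\end{proposition}

By (i), the term $\sqrt{M_\beta k/K}$ cannot be improved by more than a constant factor as a function of $\beta$ and $K/k$. By (ii), the exponent $1/2$ cannot be raised even in Corollary~\ref{cor:iso}. By (iii), Corollary~\ref{cor:power} fails for every $a>1/2$.

\begin{proof}
A blind method has $\ve{e}_K=Q\ve{e}_0$ for a matrix $Q$ independent of $\ve{e}_0$. Start it from an error $\ve{u}$, and let $\ve{w}=(1-\alpha_j)\ve{e}_{j-1}+\alpha_j\ve{u}$. Then $\ve{e}_j-\ve{u}$ is the orthogonal sum of $(I-\ve{a}_{t_j}\ve{a}_{t_j}^\top)(\ve{w}-\ve{u})$ and $-\ip{\ve{a}_{t_j}}{\ve{u}}\ve{a}_{t_j}$. Since $\|\ve{w}-\ve{u}\|\le\|\ve{e}_{j-1}-\ve{u}\|$, induction gives
\begin{equation}
\|Q\ve{u}-\ve{u}\|^2\le\sum_{j=1}^K\ip{\ve{a}_{t_j}}{\ve{u}}^2. \label{eq:speed}
\end{equation}
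Below, $g_0,g_1,\dots$ are independent standard Gaussians and $\kappa=\sqrt{1-\epsilon^2}$. We use that an MM step leaves an error no larger than subtracting any multiple of any row would.

(i) Let $d=\lfloor\log_2\beta\rfloor$ and $\epsilon=\frac1{14}\sqrt{d/K}$. Take the rows $\ve{a}_\sigma=(\kappa,\epsilon\sigma/\sqrt d)$ for $\sigma\in\{\pm1\}^d$, with repetitions to make $\beta$ rows. Let $\ve{e}_0=(\kappa g_0,\epsilon g_1/\sqrt d,\dots,\epsilon g_d/\sqrt d)$, so that $\err_0=1$. Subtracting $g_0\ve{a}_\sigma$ with $\sigma_i=\sign(g_0g_i)$ shows that
\[
(\err_1^{\mathrm{MM}})^2\le\epsilon^2\,\E(|g_1|-|g_0|)^2=(2-4/\pi)\,\epsilon^2 .
\]
Let the columns of $U$ be the last $d$ coordinate vectors. By \eqref{eq:speed}, $\|QU-U\|_F^2\le K\epsilon^2=d/196$, so $\|QU\|_F\ge\frac{13}{14}\sqrt d$. Hence $\err_K^{\mathrm{blind}}\ge\frac{13}{14}\epsilon$. The two errors differ by at least $0.076\,\epsilon$, and $M_\beta\le5d$ gives the claim.

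(ii) Let $\ve{u}_0,\dots,\ve{u}_k$ be the standard basis of $\mathbb{R}^{k+1}$ and let $\epsilon=3/k$. Take the rows $\kappa\ve{u}_l\pm\epsilon\ve{u}_0$ for $1\le l\le k$, and let $\ve{e}_0=(g_0,\dots,g_k)$. Write $z_l$ for the $\ve{u}_0$-coordinate of $\ve{e}_l$. In step $l$, use the row $\kappa\ve{u}_l+\sign(g_lz_{l-1})\,\epsilon\ve{u}_0$.

Then $\kappa|g_l|\le|\theta_l|\le\|\ve{e}_0\|$ and $|z_l|=\bigl|\,|z_{l-1}|-\epsilon|\theta_l|\,\bigr|$. By induction,
\[
|z_l|\le\max\Bigl\{|g_0|-\epsilon\kappa\sum_{i=1}^l|g_i|,\ \epsilon\|\ve{e}_0\|\Bigr\}.
\]
After step $l$, the $\ve{u}_l$-coordinate has modulus $\epsilon|z_l|/\kappa$ and never changes again. These coordinates contribute $\mathcal{O}(1/k)$ to $\err_k^2$. Also $\E\,\epsilon^2\|\ve{e}_0\|^2\to0$, and $\epsilon\kappa\sum_{i=1}^k|g_i|\to c=3\sqrt{2/\pi}$ in probability. By dominated convergence,
\[
\limsup_{k\to\infty}\err_k^2\le\E(|g_0|-c)_+^2\le e^{-c^2/2}<1/4 .
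\]
By \eqref{eq:speed}, $\|Q\ve{u}_0\|\ge3/4$, so $\err_K^{\mathrm{blind}}\ge3/4$. Finally, $\sqrt{k/K}\,\err_0\to12$.

(iii) Let $\phi=\frac12k^{-(2a+1)/4}$, $\ell=k^{(2a-1)/6}$, $\epsilon=\phi/\ell$ and $h=\phi\,\ell^{-3/2}=\frac12k^{-a}$. Take the rows $(\cos s,\sin s)$, with $s$ in an equispaced grid of $2\lceil\ell^{3/2}\rceil+1$ points on $[-\phi,\phi]$. Let $\ve{e}_0=(g_0,\epsilon g_1)$.

If $|g_1|\le\ell|g_0|$, some row is within angle $h/2$ of $\pm\ve{e}_0$. Otherwise the row with $s=0$ leaves an error of $\epsilon|g_1|$. Since $\mathbb{P}(|g_0|<x)\le\sqrt{2/\pi}\,x$ and $\E|g_1|^3=2\sqrt{2/\pi}$,
\[
(\err_1^{\mathrm{MM}})^2\le\frac{h^2}{2}+\frac{4\epsilon^2}{\pi\ell}\le2h^2\le k^{-2a}.
\]
For $\ve{u}=(0,1)$ and $K\le k^{a+1/2}$, inequality \eqref{eq:speed} gives $\|Q\ve{u}\|\ge1/2$. Hence $\err_K^{\mathrm{blind}}\ge\epsilon/2=\frac14k^{-a}\ell^{1/2}$.
\end{proof}

We turn from random to worst-case initial errors. Here the same tools determine the complexity of SKM itself. In the general sampling scheme, SKM selects the largest residual in $\tau_j$. Define
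\[
\mu=\min_{\ve{v}\in\mathcal{R},\ \|\ve{v}\|=1}F(\ve{v}),\qquad\lambda=\max_{p\in\mathcal{P}}\lambda_{\min}(\Sigma_p).
\]

\begin{theorem}\label{thm:worst}
For every matrix and sampling scheme, the following hold.
\begin{enumerate}
\item[(a)] SKM satisfies $\err_k\le\|\ve{e}_0\|/2$ from every starting point once $k\ge(\log4)/\mu$. There is a starting point from which every Kaczmarz method needs $k\ge1/(4\mu)$ to do so.
\item[(b)] $\lambda\le\mu\le M_\beta\,\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The identity in \eqref{eq:onestep}, with $F$ in place of $F_\beta$, gives $\err_k^2\le(1-\mu)^k\|\ve{e}_0\|^2$. For the lower bound, let $\ve{e}_0$ be a unit vector with $F(\ve{e}_0)=\mu$. By \eqref{eq:length},
\[
1=\E\ip{\ve{e}_k}{\ve{e}_0}+\sum_j\E\,\theta_j\ip{\ve{a}_{t_j}}{\ve{e}_0}\le\err_k+\sqrt{k\mu}.
\]

(b) Every $p\in\mathcal{P}$ satisfies $\ve{v}^\top\Sigma_p\ve{v}\le F(\ve{v})$, so $\lambda\le\mu$. By the minimax theorem there is a positive semidefinite $Y$ on $\mathcal{R}$ with $\tr Y=1$ and $\max_{p\in\mathcal{P}}\tr(\Sigma_pY)=\lambda$. For $\ve{v}\sim\mathcal{N}(0,Y)$, Lemma~\ref{lem:gauss} gives $\mu=\mu\,\E\|\ve{v}\|^2\le\E F(\ve{v})\le M_\beta\lambda$.
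\end{proof}

Part (b) is a converse to the inequality of \cite{GMMN}, and Section~\ref{sec:gauss} shows that the constant $M_\beta$ is exact for every $\beta$. Part (a) concerns a fixed reduction of the error. It does not limit the asymptotic rate, since MM terminates finitely when $A=I$.

The last result of this section addresses the choice of sample sizes raised in \cite{HM}. Its first part holds for each individual right-hand side.

\begin{theorem}\label{thm:size}
Fix $A$, $\ve{b}$, $\ve{x}_0$ and $\beta\in[m]$. Consider a Kaczmarz method that chooses $\beta_j$ on the basis of the earlier iterations, draws a uniform sample $\tau_j$ of that size, and selects any $t_j\in\tau_j$. Let $\err_k$ be its error and let $k_\beta=\sum_{j=1}^k\E\max\{1,\beta_j/\beta\}$.
\begin{enumerate}
\item[(a)] After $K$ steps, anchored SKM with the fixed sample size $\beta$ has error at most $\err_k+\sqrt{k_\beta/K}\,\|\ve{e}_0\|$.
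\item[(b)] If $F_\beta(\ve{e}_0)=\mu_\beta\|\ve{e}_0\|^2$, then $\err_k\ge(1-\sqrt{k_\beta\mu_\beta})\,\|\ve{e}_0\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\beta'>\beta$, a uniform $\beta$-subset of a sample of size $\beta'$ contains the maximizing index with probability $\beta/\beta'$. Together with monotonicity in the sample size, this gives
\begin{equation}
F_{\beta'}\le\max\{1,\beta'/\beta\}\,F_\beta\qquad\text{for all }\beta'\in[m]. \label{eq:sub}
\end{equation}
For a fixed vector $\ve{v}$, it follows that $\sum_j\E\ip{\ve{a}_{t_j}}{\ve{v}}^2\le k_\beta F_\beta(\ve{v})$. Since $\sum_j\theta_j^2\le\|\ve{e}_0\|^2$, Cauchy-Schwarz gives
\[
\ip{\ve{e}_0}{\ve{v}}\le\err_k\|\ve{v}\|+\|\ve{e}_0\|\sqrt{k_\beta F_\beta(\ve{v})}\qquad\text{for all }\ve{v}.
\]
Taking $\ve{v}=\ve{e}_0$ proves (b). For (a), substitute the vector $\ve{w}_j$ of anchored SKM and take expectations. For that method $D_j^2=\E F_\beta(\ve{w}_j)$, so Lemma~\ref{lem:anchor} applies with $\zeta=\err_k$ and $B=k_\beta\|\ve{e}_0\|^2$.
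\end{proof}

\begin{remark}[The optimal sample size]
Suppose that iteration $j$ costs $c+\beta_j$, where $c\in[m]$ is the cost of the update and any overhead, measured in residual evaluations. A method of expected total cost $T$ has $k_c\le T/c$. By (b), halving the error from the worst starting point requires $T\ge c/(4\mu_c)$. Ordinary SKM with $\beta=c$ does so at cost $2c\lceil(\log4)/\mu_c\rceil\le5c/\mu_c$.

In this measure, the rule $\beta=c$ is therefore within a factor $20$ of every adaptive scheme, on every matrix. If only arithmetic on dense rows is counted, then $c$ is about $1$. This agrees with the operation counts for random matrices in \cite{HM}, which favor $\beta=1$.
\end{remark}

\section{Analysis of the Dynamic Range}

We now apply these results to the two families of systems studied in \cite{HM}.

\subsection{Gaussian Matrices}\label{sec:gauss}

Let $G\in\mathbb{R}^{m\times n}$ have i.i.d.\ standard Gaussian entries, and let $A$ be $G$ with its rows normalized. Haddock and Ma gave a bound $\mathcal{O}(n\beta/\log\beta)$ on the dynamic range and conjectured $\mathcal{O}(\beta/\log\beta)$. The difficulty is that the iterates depend on $A$. The next theorem shows that this dependence is harmless up to $\beta=m/n$, and that larger samples bring no further gain to leading order. The same factor $\log(m/n)$ appears in the widths of Garnaev and Gluskin \cite{GG}.

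\begin{theorem}\label{thm:gauss}
Let $n\to\infty$ with $m/n\to\infty$ and $\log m=o(n)$. Let $\beta=\beta(n)\in[m]$ and $\bar\beta=\min\{\beta,\lfloor m/n\rfloor\}$. Fix $t>0$, let $k=\lfloor tn/M_{\bar\beta}\rfloor$, and let $\ve{e}_0\ne\ve{0}$ be deterministic. With probability tending to one over $A$, the following hold.
\begin{enumerate}
\item[(a)] Uniformly over unit vectors $\ve{v}$,
\[
F_\beta(\ve{v})\ge(1-o(1))\,M_{\bar\beta}/n\qquad\text{and}\qquad\gamma(\ve{v})\le(1+o(1))\,\beta/M_{\bar\beta}.
\]
Both are asymptotic equalities if $\beta\le m/n$.
\item[(b)] With expectations taken over the samples only, SKM satisfies
\[
\E\|\ve{e}_k\|^2=(e^{-t}+o(1))\,\|\ve{e}_0\|^2\qquad\text{and}\qquad
\frac1k\sum_{j=1}^k\E\frac{\beta}{\gamma_j}=(1+o(1))\,M_{\bar\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose first that $\beta\le m/n$. The formula $N(\ve{r})=(\E_\tau\max_{i\in\tau}r_i^2)^{1/2}$ defines a norm on $\mathbb{R}^m$, and $N(\ve{r})\le\rho\|\ve{r}\|$ with $\rho=\sqrt{\beta/m}$. For a standard Gaussian vector $\ve{g}$ we have $\E N(\ve{g})^2=M_\beta$, and $\operatorname{Var}N(\ve{g})\le\rho^2$ by the Gaussian Poincar\'e inequality.

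Gordon's theorem \cite{Gordon} states that the expected minimum and the expected maximum of $N(G\ve{v})$ over unit vectors $\ve{v}$ both lie within $\rho\sqrt n$ of $\E N(\ve{g})$. The minimum and the maximum are $\rho$-Lipschitz functions of $G$. By Gaussian concentration, with probability at least $1-2e^{-n/2}$,
\[
\bigl|N(G\ve{v})-\sqrt{M_\beta}\bigr|\le3\sqrt{\beta n/m}\qquad\text{for all unit vectors }\ve{v}.
\]
The argument for \eqref{eq:sub} shows that $\beta/M_\beta$ is nondecreasing, so $\beta n/(mM_\beta)\le1/M_{\lfloor m/n\rfloor}\to0$. Since $\log m=o(n)$, all rows of $G$ have squared norm $(1+o(1))n$ with probability tending to one. Thus $F_\beta(\ve{v})=(1+o(1))M_\beta/n$ uniformly, and likewise $F_1(\ve{v})=(1+o(1))/n$. For larger $\beta$, use $F_\beta\ge F_{\bar\beta}$.

(b) Almost surely no two rows are orthogonal and none is parallel to $\ve{e}_0$, so no error vanishes and $\gamma_j$ is defined. Note also that $M_{\bar\beta}=o(n)$. If $\beta\le m/n$, both claims follow from (a) and \eqref{eq:onestep}.

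Now let $\beta>m/n$. Part (a) gives the upper bound in the first claim and the lower bound in the second. For the reverse bounds, observe that $\|\ve{e}_k\|$ is at least the distance from $\ve{e}_0$ to the span of some $k$ rows. For a fixed set of $k$ rows, this span is a uniformly random subspace. By \cite[Lemma~2.2]{DG}, for $x<1-k/n$ the squared distance is at most $x\|\ve{e}_0\|^2$ with probability at most $x^{(n-k)/2}(en/k)^{k/2}$.

There are at most $(em/k)^k$ such sets. Since $M_{\bar\beta}\sim2\log(m/n)\to\infty$, we have
\[
k=o(n),\qquad k\log(em/k)=(1+o(1))\,tn/2,\qquad k\log(en/k)=o(n).
\]
For $x=e^{-t-\eta}$ with $\eta>0$ fixed, the union bound is therefore $e^{-\eta n/2+o(n)}$. Thus, with probability tending to one, every sequence of $k$ projections has $\|\ve{e}_k\|^2\ge e^{-t-o(1)}\|\ve{e}_0\|^2$. This proves the first claim. It also gives
\[
\sum_{j=1}^k\frac{\theta_j^2}{\|\ve{e}_{j-1}\|^2}\le\log\frac{\|\ve{e}_0\|^2}{\|\ve{e}_k\|^2}\le t+o(1).
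\]
Given $\ve{e}_{j-1}$, the $j$th term on the left has mean $F_\beta(\ve{e}_{j-1})/\|\ve{e}_{j-1}\|^2=(1+o(1))\beta/(n\gamma_j)$. Taking expectations proves the second claim.
\end{proof}

\begin{remark}[The conjecture]
In this regime, and for $\beta\ge2$, the conjectured bound holds at every iterate if $\log\beta=\mathcal{O}(\log(m/n))$. Otherwise it fails along the iterates, by (b). For example, MM with $m=\lceil n\log n\rceil$ gains a factor asymptotic to $2\log\log n$ over uniform RK at any fixed accuracy, whereas the conjecture predicts a factor of order $\log n$.
\end{remark}

\begin{remark}[Gaussian matrices are extremal]
Every $\Sigma_p$ has trace one, so $\lambda\le1/n$ here. For fixed $\beta$, part (a) then gives $\mu/\lambda\to M_\beta$, and the constant in Theorem~\ref{thm:worst}(b) is exact. Part (a) also shows that SKM reduces the error by any fixed factor in $\mathcal{O}(n/M_\beta)$ steps. With isotropic $\ve{e}_0$, any $K$ rows chosen in advance leave $\err_K^2\ge(1-K/n)\err_0^2$. So the order of $M_\beta$ is necessary in Corollary~\ref{cor:iso} as well.
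\end{remark}

\subsection{Incidence Matrices}

Consider a connected graph with $n$ vertices and maximum degree $\Delta$. Each edge $\{i,j\}$ gives a row with entries $\pm1/\sqrt2$ in positions $i$ and $j$, and $\ve{b}=\ve{0}$. A projection averages the values at the two ends of an edge.

Let $\tau$ be the set of edges at a uniformly random vertex. Then SKM is greedy gossip with eavesdropping (GGE) \cite{GGE}. RK with $p\in\mathcal{P}$ is randomized gossip \cite{Boyd}, in which each vertex picks a neighbor with fixed probabilities. Moreover $\mu=\lambda_\infty/(2n)$, where
\[
\lambda_\infty=\min_{\ve{v}\perp\ve{1},\ \|\ve{v}\|=1}\ \sum_{i}\max_{j\sim i}(v_i-v_j)^2
\]
is the constant that Bobkov, Houdr\'e and Tetali \cite{BHT} introduced to study vertex expansion. Theorems~\ref{thm:main} and~\ref{thm:worst}, with $\beta=\Delta$, give the following.

\begin{corollary}
On every connected graph, GGE halves the root mean square error from the worst initial values in $\Theta(n/\lambda_\infty)$ steps, and every rule for choosing a neighbor needs at least $n/(2\lambda_\infty)$ steps. If the initial values are i.i.d.\ Gaussian, then for each $k$ there are fixed neighbor probabilities with which randomized gossip satisfies
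\[
\err_K^{\mathrm{RK}}\le\err_k^{\mathrm{GGE}}+\sqrt{M_\Delta k/K}\;\err_0\qquad\text{for all }K\ge1 .
\]
\end{corollary}

On edge-transitive graphs, including complete graphs, Remark~\ref{rem:sym} shows that the edges may be chosen uniformly.

\begin{remark}[Random geometric graphs]
Place $n$ uniform points in the unit square, and join those within distance $r=\sqrt{2\log n/n}$. A comparison of upper bounds in \cite{GGE} suggested that GGE gains a factor of order $\log n$ on this graph. Let $\ve{e}_0$ be the centered and normalized vector of first coordinates. With probability tending to one, every row has $\ip{\ve{a}_i}{\ve{e}_0}^2\le(6+o(1))r^2/n$.

By the proof of Theorem~\ref{thm:worst}(a), every sequence of pairwise averages then needs $\Omega(n^2/\log n)$ steps to halve this error. This is the order already attained by randomized gossip \cite{Boyd,GGE}. At fixed accuracy and from the worst initial values, the gain is therefore bounded.
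\end{remark}

\section{Conclusion}

For a Gaussian initial error and a fixed additive tolerance, whatever a selection rule achieves on a matrix can be achieved with fixed probabilities, at the price of a factor $\mathcal{O}(M_\beta)$ in the number of steps. Any larger advantage of SKM over uniform RK in this setting comes from reweighting the rows. Gaussian matrices attain the factor $M_\beta$ for samples of size up to $m/n$.

Two questions remain open. We do not know whether unanchored SKM is competitive with every other rule when the initial error is isotropic, as anchored SKM is by Theorem~\ref{thm:size}. For Gaussian matrices with $\beta>m/n$, Theorem~\ref{thm:gauss} determines the iteration count at every fixed accuracy, but not the asymptotic rate as $k\to\infty$ with $A$ fixed.

\begin{thebibliography}{99}
\small

\bibitem{Agmon} S.~Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6:382--392, 1954.

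\bibitem{BW} Z.-Z.~Bai and W.-T.~Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40:A592--A606, 2018.

\bibitem{BCDD} A.~Barron, A.~Cohen, W.~Dahmen, and R.~DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.}, 36:64--94, 2008.

\bibitem{BHT} S.~Bobkov, C.~Houdr\'e, and P.~Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. \emph{Combinatorica}, 20:153--172, 2000.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory}, 52:2508--2530, 2006.

\bibitem{DSP} L.~Dai, M.~Soltanalian, and K.~Pelckmans. On the randomized Kaczmarz algorithm. \emph{IEEE Signal Process. Lett.}, 21:330--333, 2014.

\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22:60--65, 2003.

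\bibitem{DHN} J.~A.~De Loera, J.~Haddock, and D.~Needell. A sampling Kaczmarz-Motzkin algorithm for linear feasibility. \emph{SIAM J. Sci. Comput.}, 39:S66--S87, 2017.

\bibitem{GG} A.~Garnaev and E.~Gluskin. The widths of a Euclidean ball. \emph{Dokl. Akad. Nauk SSSR}, 277:1048--1052, 1984.

\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{GMMN} R.~Gower, D.~Molitor, J.~Moorman, and D.~Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.

\bibitem{GO} M.~Griebel and P.~Oswald. Stochastic subspace correction in Hilbert space. \emph{Constr. Approx.}, 48:501--521, 2018.

\bibitem{HM} J.~Haddock and A.~Ma. Greed works: an improved analysis of sampling Kaczmarz-Motzkin. arXiv:1912.03544, 2019.

\bibitem{HN} J.~Haddock and D.~Needell. On Motzkin's method for inconsistent linear systems. \emph{BIT}, 59:387--401, 2019.

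\bibitem{Kac} S.~Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{LRV} A.~Louis, P.~Raghavendra, and S.~Vempala. The complexity of approximating vertex expansion. In \emph{Proc. FOCS}, 2013.

\bibitem{MS} T.~S.~Motzkin and I.~J.~Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6:393--404, 1954.

\bibitem{NRT} A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.}, 86:463--473, 1999.

\bibitem{Nutini} J.~Nutini, B.~Sepehry, I.~Laradji, M.~Schmidt, H.~Koepke, and A.~Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

\bibitem{RN} E.~Rebrova and D.~Needell. Sketching for Motzkin's iterative method for linear systems. In \emph{Proc. Asilomar Conf. Signals, Systems, and Computers}, 2019.

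\bibitem{Sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62:626--633, 1967.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{GGE} D.~\"Ustebay, B.~Oreshkin, M.~Coates, and M.~Rabbat. Greedy gossip with eavesdropping. \emph{IEEE Trans. Signal Process.}, 58:3765--3776, 2010.

\end{thebibliography}

\end{document}
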